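# SHARP CONTAMINATION BOUNDS FOR LOCAL ESTIMATION OF THE PICKANDS DEPENDENCE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with exact constants, how well a bivariate conditional Pickands dependence function can be estimated under Hölder conditions when a known fraction $\varepsilon$ of the responses is arbitrary. Let $\varepsilon\to0$ more slowly than the usual smoothing error. With known margins, the minimax error at each $t\in(0,1)$ is then equivalent to $(e/4)\varepsilon$. With unknown margins it is equivalent to $\Gamma(t)\varepsilon$, where $\Gamma$ is explicit, equals $1/(2\log2)$ at $t=1/2$ and tends to $e/2$ at the endpoints. For known margins, a simple quadrant estimator improves on the minimum density power divergence estimator both in first-order worst-case bias and in asymptotic variance. Sharp large-sample constants are also obtained for contaminated covariates, when the design density is known and the margins are known, smoother than the dependence function, or rougher than it.

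## 1. Introduction

The dependence between two extreme observations is commonly described by an extreme value copula,

$$C(e^{-r},e^{-s})=e^{-\ell(r,s)},\qquad \ell(r,s)=(r+s)A\Big(\frac{s}{r+s}\Big),\qquad r,s\ge 0 .$$

Here $A$ is the dependence function of Pickands (1981), a convex function with $\max(t,1-t)\le A(t)\le1$. Nonparametric estimators of $A$ are studied by Capéraà, Fougères and Genest (1997) and Genest and Segers (2009), among others. We write $\mathcal E$ for the set of laws on $\mathbb R^2$ with such a copula and arbitrary continuous margins.

Escobar-Bach, Goegebeur and Guillou (2018), hereafter EGG, consider a pair $Y=(Y^{(1)},Y^{(2)})$ observed with a covariate $X\in\mathbb R^p$. Given $X=x$, the clean law $P_x\in\mathcal E$ has margins $F_j(\cdot|x)$ and dependence function $A(\cdot|x)$. The variable

$$Z_t:=\min\Big(\frac{-\log F_1(Y^{(1)}|X)}{1-t},\frac{-\log F_2(Y^{(2)}|X)}{t}\Big)$$

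is then conditionally exponential with rate $A(t|X)$. They fit this rate locally with the minimum density power divergence estimator (MDPDE) of Basu et al. (1998), whose parameter $\alpha$ trades variance against robustness. They obtain the same Gaussian limit for known and for estimated margins. Robustness is assessed by simulation, in models of the form

$$\mathbb P(Y\in\cdot\,|X=x)=(1-\varepsilon)P_x+\varepsilon Q_x. \tag{1.1}$$

In this paper we ask how small the error of any estimator of $A(\cdot|x_0)$ can be in (1.1) when the $Q_x$ are arbitrary. We find it to first order in $\varepsilon$. The table lists the coefficient of $\varepsilon$ in the worst-case large-sample error.

| Setting | Coefficient |
|---|---|
| Optimal, known margins, fixed $t$ or uniform loss | $e/4\approx0.68$ |
| Optimal, unknown margins, $t=1/2$ | $1/(2\log 2)\approx0.72$ |
| Optimal, unknown margins, uniform loss | $e/2\approx1.36$ |
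| Any estimator based only on $(X_i,Z_{t,i})$, known margins | at least $e/2$ |
| Population MDPDE, $\alpha=0.5$ and $\alpha=1$, either case | at least $2.1$ and $3$ |

Exact minimax bias goes back to Huber (1964) for location; see Martin and Zamar (1989) for scale. The quadrant correlation of Blomqvist (1950) has a minimax bias property under symmetry [Huber (1981), Chapter 8], and our first estimator is a variant of it. The reduction of contamination to total variation is standard [Donoho and Liu (1988), He and Simpson (1993), Chen, Gao and Ren (2018)]. Our contribution is to solve the resulting extremal problem over $\mathcal E$, where both the dependence function and the margins are infinite-dimensional.

Divergence methods have since been developed for the conditional stable tail dependence function [Goegebeur, Guillou and Qin (2023)] and for parametric copulas [Okhrin and Zografos (2026)]. Engelke and Ivanovs (2017) bound $A$ over neighbourhoods of a spectral distribution, which is a different notion of robustness. We are not aware of an earlier sharp contamination bound for $A$, even without covariates.

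Sections 2 and 3 treat known and unknown margins. Section 4 lets the outliers choose their covariates as well. The proofs are collected in the Appendix.

## 2. Case of known margins

We observe $n$ independent copies $(X_i,Y_i)$ from (1.1), with $0\le\varepsilon\le1/2$. Fix $x_0$, a norm on $\mathbb R^p$ and a closed ball $B_0$ centred at $x_0$. The following two conditions hold throughout.

ASSUMPTION ($\mathcal D$). $X$ has a fixed density $f$, continuous and positive at $x_0$.

ASSUMPTION ($\mathcal A$). For given $M_A>0$ and $\eta_A\in(0,1]$, we have $\|A(\cdot|x)-A(\cdot|x')\|_\infty\le M_A\|x-x'\|^{\eta_A}$ on $B_0$.

Define

$$R_n(\varepsilon,t):=\inf_{\widetilde A}\sup\mathbb E\big|\widetilde A(t)-A(t|x_0)\big|,\qquad \bar R_n(\varepsilon):=\inf_{\widetilde A}\sup\mathbb E\sup_{0<t<1}\big|\widetilde A(t)-A(t|x_0)\big| .$$

The infima are over all estimators, which may depend on $\varepsilon$. In this section the outer suprema are over all $(Q_x)$ and all $(P_x)$ that satisfy ($\mathcal A$) and have prescribed margins.

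Let $K$ be a bounded density, supported in the unit ball and bounded away from zero near the origin. For a small bandwidth $h$, let $w_i$ be weights proportional to $K((x_0-X_i)/h)$ and summing to one, with $w_i=1/n$ if all kernel values vanish. Put $\omega_n(\eta):=h^\eta+(nh^p)^{-1/2}$. The constants $c$ in our risk bounds depend only on $f$, $K$ and the quantities in the assumptions.

### 2.1. Construction of the estimator

Let $D_{t,i}$ be the indicator that exactly one of the inequalities

$$F_1(Y_i^{(1)}|X_i)\le e^{-(1-t)},\qquad F_2(Y_i^{(2)}|X_i)\le e^{-t}$$

holds. With $a_t:=e^{-(1-t)}+e^{-t}$, its mean under $P_x$ is $\pi(t|x):=a_t-2e^{-A(t|x)}$. This suggests setting $\widehat\pi(t):=\sum_iw_iD_{t,i}$ and

$$\widehat A_{\varepsilon,n}(t):=-\log\max\Big\{e^{-1},\ \frac12\Big(a_t-\frac{\widehat\pi(t)-\varepsilon/2}{1-\varepsilon}\Big)\Big\}.$$

### 2.2. The minimax risk

THEOREM 2.1. *Assume ($\mathcal D$) and ($\mathcal A$), with known margins.*

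(a) *We have*
$$\mathbb E\sup_t|\widehat A_{\varepsilon,n}(t)-A(t|x_0)|\le\frac e4\,\frac{\varepsilon}{1-\varepsilon}+c\,\omega_n(\eta_A).$$

(b) *For every $t\in(0,1)$, $\ \liminf_{\varepsilon\to0}\inf_nR_n(\varepsilon,t)/\varepsilon\ge e/4$.*

*Hence, if $\varepsilon_n\to0$ and $\varepsilon_nn^{\eta_A/(2\eta_A+p)}\to\infty$, both $R_n(\varepsilon_n,t)$ and $\bar R_n(\varepsilon_n)$ are equivalent to $(e/4)\varepsilon_n$.*

### 2.3. Comparison with the MDPDE

Reducing the data to $Z_t$ costs at least a factor two, whatever is done afterwards. To describe the MDPDE itself, note that the population form of its estimating equation is

$$\mathbb E\,\phi_\alpha(aZ_t)=0,\qquad \phi_\alpha(z):=(1+\alpha)(1-z)e^{-\alpha z}-\frac{\alpha}{1+\alpha}. \tag{2.1}$$

PROPOSITION 2.1. *Let $t\in(0,1)$.*

(a) *If only estimators based on $(X_i,Z_{t,i})_{i\le n}$ are allowed, Theorem 2.1(b) holds with $e/2$ in place of $e/4$.*

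(b) *Let $\alpha>0$, let $P_x$ be uniform on $(0,1)^2$, so that $A\equiv1$, and let $Q_x$ be uniform on $(1,2)^2$. The root of (2.1) near $1$ is $1+\kappa_\alpha\varepsilon+O(\varepsilon^2)$, where*
$$\kappa_\alpha:=\frac{(1+\alpha)(1+\alpha+\alpha^2)}{1+\alpha^2}>1 .$$
*If $Z_t$ is computed with the margins of the contaminated law, the root is $1-\kappa_\alpha\varepsilon+O(\varepsilon^2)$.*

EGG recommend $\alpha=0.5$ or $1$ under contamination, for which $\kappa_\alpha=2.1$ and $3$. Their estimator does not use $\varepsilon$, so the fair competitor is $\widehat A_{0,n}$.

PROPOSITION 2.2. *Under the assumptions of Theorem 2.1,*

$$\mathbb E\sup_t|\widehat A_{0,n}(t)-A(t|x_0)|\le\frac{e-1}2\,\varepsilon+c\{\varepsilon^2+\omega_n(\eta_A)\}.$$

*If $\varepsilon=0$, $nh^p\to\infty$, $nh^{p+2\eta_A}\to0$ and $A:=A(t|x_0)<1$, then, with $\pi:=\pi(t|x_0)$,*

$$\sqrt{nh^p}\big(\widehat A_{0,n}(t)-A\big)\rightsquigarrow\mathcal N\Big(0,\frac{\|K\|_2^2}{f(x_0)}V\Big),\qquad V:=\frac{e^{2A}\pi(1-\pi)}4<\frac{A^2}2 .$$

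In Theorem 2.4 of EGG, the factor corresponding to $V$ is at least $A^2$ for every $\alpha$. Since $(e-1)/2<1<\kappa_\alpha$, the estimator $\widehat A_{0,n}$ has a smaller first-order worst-case bias than every MDPDE with $\alpha>0$, and less than half its asymptotic variance.

## 3. Case of unknown margins

The suprema defining $R_n$ and $\bar R_n$ now also run over all continuous margins satisfying the next condition.

ASSUMPTION ($\mathcal F$). For given $M_F,\eta_F>0$ and $j=1,2$, we have $\|F_j(\cdot|x)-F_j(\cdot|x')\|_\infty\le M_F\|x-x'\|^{\eta_F}$ on $B_0$.

For $0<t\le1/2$, let $r_t$ be the smaller of $1$ and the root $r$ of $e^{-r}+e^{-rt/(1-t)}=1$. Thus $\log2\le r_t\le1$. Put

$$s_t:=\frac{t\,r_t}{1-t},\qquad \Gamma(t)=\Gamma(1-t):=\frac{(1-t)e^{r_t}}{2r_t}. \tag{3.1}$$

There are two regimes, separated by

$$t_*:=\frac{1-\log(e-1)}{2-\log(e-1)}\approx0.314 .$$

For $t\le t_*$ we have $r_t=1$ and $\Gamma(t)=e(1-t)/2$. For $t_*<t\le1/2$ we have $r_t<1$, and $\Gamma(1/2)=1/(2\log2)$. In all cases $e/4<\Gamma(t)<e/2$.

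Each $y\in\mathbb R^2$ defines a partition $\mathcal B_y$ of the plane into four quadrants, according to whether $Y^{(j)}\le y_j$. For $P,P'\in\mathcal E$ set

$$\tau(P,P'):=\sup_y\frac12\sum_{B\in\mathcal B_y}|P(B)-P'(B)|,\qquad d_j:=\|F_j-F_j'\|_\infty\le\tau(P,P') .$$

LEMMA 3.1. *There is an absolute constant $c_0$ such that, for all $P,P'\in\mathcal E$ and $t\in(0,1)$, with $\tau=\tau(P,P')$:*

(i) $\|A-A'\|_\infty\le\frac e2(\tau+d_1+d_2)$;

(ii) $\|A-A'\|_\infty\le e\tau$;

(iii) $|A(t)-A'(t)|\le2\Gamma(t)\tau+c_0\tau^2$.

We turn these inequalities into an estimator by a minimum distance construction, combined with the extension formula of McShane (1934). Let $\widehat P:=\sum_iw_i\delta_{Y_i}$. For $P\in\mathcal E$, with dependence function $A_P$, let $\varrho(P)$ be the supremum of $\{(1-\varepsilon)P(B)-\widehat P(B)\}_+$ over all quadrants $B$. Define

$$\check A_{\varepsilon,n}(t):=\frac12\sup_{P\in\mathcal E}\{A_P(t)-50\varrho(P)\}+\frac12\inf_{P\in\mathcal E}\{A_P(t)+50\varrho(P)\}.$$

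This statistic depends on the responses only through the orderings of their coordinates, and is Lipschitz in the weights and in $t$. In particular it is measurable. We do not study its computation.

THEOREM 3.1. *Assume ($\mathcal D$), ($\mathcal A$) and ($\mathcal F$), and let $\eta:=\min(\eta_A,\eta_F)$.*

(a) *We have*
$$\mathbb E\sup_t\big\{|\check A_{\varepsilon,n}(t)-A(t|x_0)|-\Gamma(t)\varepsilon\big\}\le c\{\varepsilon^2+\omega_n(\eta)\}.$$

(b) *For every $t\in(0,1)$, $\ \liminf_{\varepsilon\to0}\inf_nR_n(\varepsilon,t)/\varepsilon\ge\Gamma(t)$.*

*Hence, if $\varepsilon_n\to0$ and $\varepsilon_nn^{\eta/(2\eta+p)}\to\infty$, then for each fixed $t$*

$$R_n(\varepsilon_n,t)\sim\Gamma(t)\,\varepsilon_n,\qquad \bar R_n(\varepsilon_n)\sim\frac e2\,\varepsilon_n .$$

Estimating the margins leaves the Gaussian limit of EGG unchanged. In the present regime, however, it raises the optimal error at every $t$, and it exactly doubles the optimal uniform error.

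The least favourable laws used so far are close to independence. For the uniform loss, equally unfavourable laws exist near every dependence function.

THEOREM 3.2. *Let $\mathcal U$ be a sup-norm neighbourhood of any Pickands dependence function, and restrict the model by requiring $A(\cdot|x)\in\mathcal U$ for all $x$. The equivalents of $\bar R_n(\varepsilon_n)$ in Theorems 2.1 and 3.1 remain valid under the same assumptions.*

Finally, knowledge of $\varepsilon$ cannot be dispensed with in Theorem 3.1 when $t\neq1/2$.

PROPOSITION 3.1. *In the model of Theorem 3.1, consider a sequence of estimators of $A(t|x_0)$ that does not depend on $\varepsilon$. Suppose that, for all small $\varepsilon$, the upper limit of its maximal risk as $n\to\infty$ is at most $\gamma\varepsilon$. Then $\gamma\ge\max(t,1-t)/\log2$, which exceeds $\Gamma(t)$ unless $t=1/2$.*

We do not know whether this last bound is attained.

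## 4. Case of contaminated covariates

Suppose now that the observations have law

$$(1-\varepsilon)f(x)\,dx\,P_x(dy)+\varepsilon Q(dx,dy),$$

with $f$ known and $Q$ arbitrary, so that the outliers may gather near $x_0$. The minimax risk for the uniform loss is nonincreasing in $n$, and we denote its limit by $R^\dagger(\varepsilon)$. A fractional power of $\varepsilon$ is to be expected, as in density estimation [Liu and Gao (2019)]. With $V_p$ the volume of the unit ball, put

$$b_\varepsilon(\gamma):=M_A^{p/(\eta_A+p)}\Big(\frac{(\eta_A+p)\,\gamma\,\varepsilon}{\eta_AV_pf(x_0)}\Big)^{\eta_A/(\eta_A+p)} .$$

THEOREM 4.1. *Assume ($\mathcal D$) for the clean covariate, and ($\mathcal A$). As $\varepsilon\to0$:*

(a) *$R^\dagger(\varepsilon)\sim b_\varepsilon(e/4)$ if the margins are known, or if they are unknown and satisfy ($\mathcal F$) with $\eta_F>\eta_A$;*

(b) *$R^\dagger(\varepsilon)\sim b_\varepsilon(e/2)$ if they are unknown and satisfy ($\mathcal F$) with $\eta_F<\eta_A$.*

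Here unknown margins cost nothing when they are smoother than the dependence function, and cost the factor $2^{\eta_A/(\eta_A+p)}$ when they are rougher. The case $\eta_F=\eta_A$ is left open.

## APPENDIX: PROOFS OF THE RESULTS

### A.1. Preliminaries

Write $\|\nu\|$ for the total variation norm of a signed measure, $\bar\nu$ for its total mass, and $\mathrm{TV}(P,P'):=\|P-P'\|/2$.

*Sampling error.* For independent $W_i$, nonrandom $w_i$ and a VC-class of sets $B$, symmetrization and chaining give

$$\mathbb E\sup_B\Big|\sum_iw_i\{\mathbb 1_B(W_i)-\mathbb P(W_i\in B)\}\Big|\le c\Big(\sum_iw_i^2\Big)^{1/2}; \tag{A.1}$$

see van der Vaart and Wellner (1996), Sections 2.2, 2.3 and 2.6. We use this conditionally on the covariates. For our weights, $\sum w_i^2\le\max w_i\le\min(1,c/N)$, where $N$ is binomial with mean at least a constant times $nh^p$. The right side of (A.1) therefore has expectation at most $c(nh^p)^{-1/2}$. The same bound covers the probability that all kernel values vanish.

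*Two-point bound.* If $\mathrm{TV}(P,P')\le\varepsilon$, the measure $(1-\varepsilon)(P\vee P')$ has mass at most one. Some probability measure is then an $\varepsilon$-contamination of both $P$ and $P'$. For every $n$, the minimax risk is thus at least half the distance between their dependence functions. In Sections 2 and 3 we apply this to laws that do not depend on $x$. Prescribed margins are obtained from uniform ones by the quantile transformation.

*Perturbations of independence.* Let $\mu$ be the standard exponential law and $\Pi:=\mu\otimes\mu$. We identify a law on $(0,\infty)^2$ with its image under $(r,s)\mapsto(e^{-r},e^{-s})$.

Call $H:[0,\infty)^2\to[0,\infty)$ *admissible* if it is continuous, concave, homogeneous of degree one and zero on both axes. Then

$$H(r,s)=\int_{(0,\infty)}\min(\sigma r,s)\,m(d\sigma),\qquad\int\min(\sigma,1)\,m(d\sigma)<\infty,$$

where $m$ is minus the second derivative of $H(1,\cdot)$. The mixed derivative $H_{rs}$ is the image of $\sigma\,dr\,m(d\sigma)$ under $(r,\sigma)\mapsto(r,\sigma r)$, and so is a positive measure. Define

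$$\nu_H:=\partial_r\partial_s(He^{-r-s})=e^{-r-s}\{(H-H_r-H_s)\,dr\,ds+H_{rs}\}.$$

For $H=\min(\sigma r,s)$, direct integration gives $\|\nu_H\|\le5\sigma/(1+\sigma)$. Hence $\nu_H$ is always finite, and it is approximated in norm by restricting $m$ to compact subsets of $(0,\infty)$. Its survival function is $He^{-r-s}$, so both its margins vanish.

A *direction* is a pair $(H,\nu)$ with $H$ admissible and

$$\nu=\nu_H+\{g_1(r)+g_2(s)\}\Pi,\qquad g_1,g_2\in L^1(\mu).$$

Directions form a convex cone. Call a direction *regular* if $m$ has compact support and the $g_j$ are bounded. Every direction is a limit of regular ones with the same $\bar\nu$, with $\nu$ converging in norm and $H(1-t,t)$ converging uniformly in $t$.

LEMMA A.1. *Let $(H,\nu)$ be a direction with $\bar\nu=0$, and let $0<\gamma<H(1-t,t)/\|\nu\|$. For all small $\varepsilon$ there are $P,P'\in\mathcal E$ with $\mathrm{TV}(P,P')\le\varepsilon$ and $|A(t)-A'(t)|=2\gamma\varepsilon$. If $\nu=\nu_H$, both can be taken with uniform margins.*

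PROOF. We may assume that the direction is regular and that $\int g_j\,d\mu=0$ for $j=1,2$. Then $H_r$ and $H_s$ are bounded, and $H$ is at most a constant times $\min(r,s)$. For small $\delta>0$, the function $1-\delta H(1-t,t)$ is therefore a Pickands dependence function. The corresponding law, with survival function $e^{-r-s+\delta H}$, is

$$G_\delta=e^{-r-s+\delta H}\{(1-\delta H_r)(1-\delta H_s)\,dr\,ds+\delta H_{rs}\}=\Pi+\delta\nu_H+O(\delta^2),$$

the remainder being in norm. The product law $G'_\delta:=(1-\delta g_1)\mu\otimes(1-\delta g_2)\mu$ has dependence function $1$, and

$$G_\delta-G'_\delta=\delta\nu+O(\delta^2). \tag{A.2}$$

Take $\delta=2\gamma\varepsilon/H(1-t,t)$. □

Our basic example is $H_\beta(r,s):=r^{1-\beta}s^\beta$ with $0<\beta<1$. It satisfies

$$\nu_{H_\beta}=q_{1-\beta}(r)\,q_\beta(s)\,\Pi,\qquad q_\beta(s):=\beta s^{\beta-1}-s^\beta. \tag{A.3}$$

The function $q_\beta$ is decreasing, and $q_\beta(s)e^{-s}$ is the derivative of $s^\beta e^{-s}$. Hence $\int q_\beta\,d\mu=0$ and $\int|q_\beta|\,d\mu=2\beta^\beta e^{-\beta}$.

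### A.2. Proof of Theorem 2.1

(a) Given $X_i$, the mean of $(D_{t,i}-\varepsilon/2)/(1-\varepsilon)$ differs from $\pi(t|X_i)$ by at most $\varepsilon/\{2(1-\varepsilon)\}$. Within the kernel window, $|\pi(t|X_i)-\pi(t|x_0)|\le ch^{\eta_A}$. The logarithm is $e$-Lipschitz on $[e^{-1},\infty)$, so

$$|\widehat A_{\varepsilon,n}(t)-A(t|x_0)|\le\frac e2\Big|\frac{\widehat\pi(t)-\varepsilon/2}{1-\varepsilon}-\pi(t|x_0)\Big| .$$

Now apply (A.1) to unions of two quadrants.

(b) By (A.3) with $\beta=t$,

$$\|\nu_{H_t}\|=\frac4e(1-t)^{1-t}t^t=\frac4eH_t(1-t,t).$$

Lemma A.1 and the two-point bound give the claim. For the last assertion of the theorem, take $h=n^{-1/(2\eta_A+p)}$. □

### A.3. Proofs of Propositions 2.1 and 2.2

PROOF OF PROPOSITION 2.1. (a) The exponential laws with rates $1$ and $1-\delta$ are at total variation distance $\delta/e+O(\delta^2)$. For small $\delta$, both rates are possible values of $A(t)$. Any law on $(0,\infty)$ is the law of $Z_t$ under some $Q_x$. The two-point bound therefore applies to the laws of $Z_t$.

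(b) Let $\Phi(a):=\int\phi_\alpha(az)\,\mu(dz)$. Direct integration gives $\Phi(1)=0$ and $\Phi'(1)=-(1+\alpha^2)/(1+\alpha)^2$, so that $\kappa_\alpha=-\phi_\alpha(0)/\Phi'(1)$. With known margins the outliers have $Z_t=0$, and (2.1) reads

$$(1-\varepsilon)\Phi(a)+\varepsilon\phi_\alpha(0)=0 .$$

The copula of the contaminated law is $uv/(1-\varepsilon)$ on $[0,1-\varepsilon]^2$. With its margins, the law of $Z_t$ thus agrees with $\mu/(1-\varepsilon)$ outside an interval $[0,O(\varepsilon)]$, and (2.1) reads

$$\Phi(a)/(1-\varepsilon)-\varepsilon\phi_\alpha(0)+O(\varepsilon^2)=0 .$$

The derivative of the remainder in $a$ is also $O(\varepsilon^2)$. Solving the two equations near $a=1$ gives the result. □

PROOF OF PROPOSITION 2.2. Write $A=A(t|x_0)$ and $\pi=\pi(t|x_0)$. Since $2e^{-1/2}\le a_t\le1+e^{-1}$ and $1/2\le A\le1$,

$$e^A\pi=a_te^A-2\le e-1,\qquad e^A(1-\pi)=2-(a_t-1)e^A\le e^{1/2}<e-1. \tag{A.4}$$

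Let $\Delta:=|\widehat\pi(t)-\pi|$. Taylor's formula bounds the error of $\widehat A_{0,n}(t)$ by $e^A\Delta/2+c\Delta^2$. As in Appendix A.2, $\Delta$ is at most $\varepsilon\max(\pi,1-\pi)$ plus a bounded term whose supremum over $t$ has mean at most $c\,\omega_n(\eta_A)$. With (A.4), this proves the risk bound.

The normal limit follows from Lindeberg's theorem given the covariates, the convergence $nh^p\sum w_i^2\to\|K\|_2^2/f(x_0)$ in probability, and the delta method.

If $A\ge3/4$, then $V/A^2\le e^{2A}/(16A^2)\le e^{3/2}/9<1/2$. If $A\le3/4$, the inequality $\max(t,1-t)\le A$ gives $a_t\le e^{-A}+e^{A-1}$, and so $e^A\pi\le e^{2A-1}-1$. By (A.4),

$$V/A^2\le e^{1/2}(e^{2A-1}-1)/(4A^2).$$

The right side increases on $[1/2,3/4]$ and is below $0.48$ at $A=3/4$. □

### A.4. Proof of Lemma 3.1

Let $C,C'$ be the two copulas and fix $(u,v)\in(0,1)^2$. Choose $y$ with $F_1'(y_1)=u$ and $F_2'(y_2)=v$, and put $\tilde u:=F_1(y_1)$ and $\tilde v:=F_2(y_2)$. Define $c_1,c_2\in[0,1]$ by

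$$C(u,v)-C(\tilde u,v)=c_1(u-\tilde u),\qquad C(\tilde u,v)-C(\tilde u,\tilde v)=c_2(v-\tilde v),$$

taking the value $1/2$ when the equation does not determine it. With $I_j:=\mathbb 1\{Y^{(j)}\le y_j\}$,

$$C'(u,v)-C(u,v)=\int(I_1I_2-c_1I_1-c_2I_2)\,d(P'-P). \tag{A.5}$$

The integrand takes the values $0$, $-c_1$, $-c_2$ and $1-c_1-c_2$ on the four quadrants. Bounding the integral by $\tau$ times their range gives

$$|C'(u,v)-C(u,v)|\le\tau\max(c_1,c_2,1-c_1,1-c_2)\le\tau. \tag{A.6}$$

Replacing both $c_j$ by $1/2$ changes the integral in (A.5) by at most $(d_1+d_2)/2$, so $(\tau+d_1+d_2)/2$ is another upper bound. At $(u,v)=(e^{-(1-t)},e^{-t})$ the two copulas equal $e^{-A(t)}$ and $e^{-A'(t)}$, both at least $1/e$. This proves (i) and (ii).

For (iii) we bound the slopes of $C$. Put $M(u,v):=\max(u,v,1-u,1-v)/(uv)$. Consider a point $(e^{-r},e^{-s})$ at which $b:=\partial_s\ell(r,s)\in[0,1]$ exists. There $\partial_2C/C=be^s\le e^s$. Convexity gives $\ell(r,s)\le r+bs$, and therefore

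$$\frac{1-\partial_2C}{C}\le e^{r+bs}-be^s\le\max(e^r,\ e^{r+s}-e^s),$$

because the middle expression is convex in $b$. By symmetry in the coordinates,

$$\max(\partial_jC,\,1-\partial_jC)\le CM\quad\text{wherever }\partial_jC\text{ exists}. \tag{A.7}$$

We may assume $t\le1/2$ and, by taking $c_0\ge18$, that $\tau\le1/6$. Choose $(u,v)=(e^{-r_t},e^{-s_t})$. Then $1/e\le u\le v$ and $u+v\ge1$, so $M(u,v)=e^{r_t}$. Exchanging $P$ and $P'$ if necessary, assume $C'(u,v)\ge C(u,v)$.

Each $c_j$ is either $1/2$, which is at most $C(u,v)M(u,v)$, or an average of $\partial_jC$ over points within $\tau$ of $(u,v)$ in each coordinate. These points lie in $[1/5,1]^2$, where $CM$ is Lipschitz with an absolute constant. Since $C(u,v)\ge e^{-2}$, (A.6) and (A.7) yield

$$\frac{r_t}{1-t}\,|A(t)-A'(t)|=\log\frac{C'(u,v)}{C(u,v)}\le\frac{C'(u,v)-C(u,v)}{C(u,v)}\le e^{r_t}\tau+O(\tau^2),$$

with an absolute constant in the remainder. This is (iii). □

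### A.5. Proof of Theorem 3.1

PROOF OF (a). Let $P,P'\in\mathcal E$, and put $\varepsilon_1:=\varepsilon/(1-\varepsilon)$ and $z:=8\{\varrho(P)+\varrho(P')\}$. Every quadrant satisfies

$$(1-\varepsilon)\max\{P(B),P'(B)\}\le\widehat P(B)+\varrho(P)+\varrho(P').$$

Summing over $\mathcal B_y$ gives $\tau(P,P')\le\varepsilon_1+z$. Apply Lemma 3.1(ii) if $z\ge\varepsilon_1$, and Lemma 3.1(iii) otherwise. In both cases

$$|A_P(t)-A_{P'}(t)|\le2\Gamma(t)\varepsilon_1+4c_0\varepsilon_1^2+50\{\varrho(P)+\varrho(P')\}.$$

Hence the supremum in the definition of $\check A_{\varepsilon,n}(t)$ exceeds the infimum by at most $2\Gamma(t)\varepsilon_1+4c_0\varepsilon_1^2$. Using $P_{x_0}$ as a candidate in each of them, we obtain

$$|\check A_{\varepsilon,n}(t)-A(t|x_0)|\le\Gamma(t)\varepsilon_1+2c_0\varepsilon_1^2+50\varrho(P_{x_0}).$$

Copulas are Lipschitz, and $\|C-C'\|_\infty\le\|A-A'\|_\infty$ for extreme value copulas. So ($\mathcal A$) and ($\mathcal F$) imply

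$$|P_x(B)-P_{x'}(B)|\le c\|x-x'\|^\eta\quad\text{for all quadrants }B\text{ and }x,x'\in B_0. \tag{A.8}$$

If the kernel window is nonempty, the conditional mean of $\widehat P(B)$ is thus at least $(1-\varepsilon)P_{x_0}(B)-ch^\eta$. By (A.1), $\mathbb E\varrho(P_{x_0})\le c\,\omega_n(\eta)$.

PROOF OF (b). By symmetry let $t\le1/2$, and put $u:=e^{-r_t}$ and $v:=e^{-s_t}$. On the cone of directions, consider the sublinear functional

$$\Lambda(H,\nu):=\|\nu\|-2uH(r_t,s_t)-(1-2u)\bar\nu .$$

By homogeneity, $2uH(r_t,s_t)=H(1-t,t)/\Gamma(t)$. In view of Lemma A.1, it suffices to find directions with $\bar\nu=0$, with $\Lambda\le o(1)$ and with $H(1-t,t)$ bounded away from zero.

*Step 1: a perturbation concentrated near an axis.* For $\rho>0$ let

$$\nu_{\beta,\rho}:=\{q_{1-\beta}(r)-1+\rho\}\{q_\beta(s)+1\}\Pi .$$

By (A.3), $(H_\beta,\nu_{\beta,\rho})$ is a direction of mass $\rho-1$. As $\beta\to0$, we have $q_{1-\beta}(r)\to1-r$ in $L^1(\mu)$, while

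$$1\le\int|q_\beta+1|\,d\mu\le\int\big(\beta s^{\beta-1}+|1-s^\beta|\big)\,d\mu\to1 .$$

Consequently

$$\|\nu_{\beta,\rho}\|\to\int|\rho-r|\,\mu(dr)=\rho-1+2e^{-\rho},\qquad H_\beta(r,s)\to r\quad(s>0). \tag{A.9}$$

With $\rho=r_t$ this gives $\Lambda(H_\beta,\nu_{\beta,r_t})\to0$. If $t\le t_*$, the mass $r_t-1$ is zero and we are done.

*Step 2: a direction of positive mass with $\Lambda=0$.* Let $t>t_*$, so that $s_t\le r_t<1$ and $u+v=1$. Put $\sigma:=s_t/r_t$ and $\theta:=1-r_t+s_t\in(0,1]$, and define the admissible function

$$H_*(r,s):=\min\big(r,\ \sigma^{-\theta}r^{1-\theta}s^\theta\big).$$

It equals $r$ above the ray $s=\sigma r$. With the convention $q_0:=-1$, let

$$k(r,s):=\sigma^{-\theta}q_{1-\theta}(r)q_\theta(s)+1-r .$$

The measure $\nu_{H_*}$ is the sum of a positive measure on the ray and a part with $\Pi$-density $r-1+k(r,s)\mathbb 1\{s<\sigma r\}$.

Our choice of $\theta$ gives

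$$q_{1-\theta}(r_t)=-s_tr_t^{-\theta}<0,\qquad q_\theta(s_t)=(1-r_t)s_t^{\theta-1}>0,\qquad k(r_t,s_t)=0 .$$

It follows that $k$ is strictly decreasing in $r$ when $s\le s_t$, and strictly increasing in $s$ when $r\ge r_t$. In particular, $k(r,s_t)<0$ for $r>r_t$, and $k(r_t,s)<0$ for $s<s_t$. Let $(H_*,\nu_*)$ be the direction with

$$g_1(r):=1-r-k(r,s_t)\mathbb 1\{r>r_t\},\qquad g_2(s):=-k(r_t,s)\mathbb 1\{s<s_t\}.$$

Then $\bar\nu_*=\int g_1\,d\mu+\int g_2\,d\mu>0$. Off the ray, the $\Pi$-density of $\nu_*$ is

$$\begin{cases}
0, & r<r_t,\ s>s_t,\\
k(r,s)\mathbb 1\{s<\sigma r\}-k(r_t,s)\ \ge0, & r<r_t,\ s<s_t,\\
k(r,s)\mathbb 1\{s<\sigma r\}-k(r,s_t)\ \ge0, & r>r_t,\ s>s_t,\\
\sigma^{-\theta}\{q_{1-\theta}(r)-q_{1-\theta}(r_t)\}\{q_\theta(s)-q_\theta(s_t)\}\ \le0, & r>r_t,\ s<s_t.
\end{cases}$$

Apart from the point $(r_t,s_t)$, which has no mass, the ray lies in the second and third regions.

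Let $\psi:=(\mathbb 1\{r>r_t\}-u)(\mathbb 1\{s>s_t\}-v)$. Since $u+v=1$, it equals $uv$ on the second and third regions and $-v^2$ on the fourth. It integrates to zero against $(g_1+g_2)\Pi$, and to $uvH_*(r_t,s_t)$ against $\nu_{H_*}$. Writing $m_\pm$ for the masses of the positive and negative parts of $\nu_*$, we obtain

$$uH_*(r_t,s_t)=um_++vm_- .$$

Therefore

$$\Lambda(H_*,\nu_*)=m_++m_--2(um_++vm_-)-(1-2u)(m_+-m_-)=0 .$$

*Step 3: balancing the masses.* With $\lambda:=(1-r_t)/\bar\nu_*>0$, the direction $(H_\beta+\lambda H_*,\ \nu_{\beta,r_t}+\lambda\nu_*)$ has mass zero. By sublinearity it satisfies $\Lambda\le o(1)$ as $\beta\to0$. This proves (b).

The last assertion of the theorem follows on taking $h=n^{-1/(2\eta+p)}$, because $\sup_t\Gamma(t)=e/2$. □

### A.6. Proof of Theorem 3.2

Only the lower bounds need proof. Let $\ell_0$ correspond to the dependence function of which $\mathcal U$ is a neighbourhood. For small $b>0$, the function

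$$\ell(r,s):=\max\{r,(1-b)\ell_0(r,s)\}+bs$$

corresponds to a dependence function in the interior of $\mathcal U$. It equals $r+bs$ when $s\le br$.

Let $L$ be large, with $e^{-L}\le b/2$. Put $H^L(r,s):=\mathbb E\min(r,s/\Sigma)$, where $\log\Sigma$ is uniform on $[-2L,-L]$. Then $H^L=r$ when $s\ge e^{-L}r$. Define

$$\ell^L_\delta(r,s):=\ell((1-\delta)r,s)+\delta\{r-H^L(r,s)\}.$$

This function is convex, homogeneous and equal to $r+s$ on the axes. For small $\delta$ it is at least $\max(r,s)$, because $H^L\le r$ and $\delta H^L\le bs$. It then corresponds to a dependence function in $\mathcal U$.

Let $G^L_\delta$ and $G^0_\delta$ have survival functions $e^{-\ell^L_\delta(r,s)}$ and $e^{-\ell((1-\delta)r,s)}$. The first law has standard margins, and the second has the copula given by $\ell$. Their survival functions differ by exactly $e^{-r-bs}(e^{\delta H^L}-e^{\delta r})$. With $W:=H^L-r$, the expansion used in Lemma A.1 gives

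$$G^L_\delta-G^0_\delta=\delta e^{-r-bs}(W_{rs}-W_s-bW_r+bW)\,dr\,ds+O(\delta^2).$$

The term $bW-bW_r$ is bounded by $1+r$ and vanishes unless $s<e^{-L}r$. As for $W_{rs}-W_s$:

- it vanishes for $s/r>e^{-L}$;
- it equals $(1-r)/(Ls)+e^L/L$ for $e^{-2L}<s/r<e^{-L}$;
- its absolute value is at most $e^{2L}/L$ for $s/r<e^{-2L}$.

Hence $\int|W_{rs}-W_s|\,ds\le|1-r|+2r/L$. Since $\int|1-r|\,d\mu=2/e$,

$$\limsup_{\delta\to0}\ \delta^{-1}\mathrm{TV}(G^L_\delta,G^0_\delta)\le e^{-1}+O(1/L). \tag{A.10}$$

For unknown margins, compare $G^L_\delta$ with $G^0_\delta$. At $t/(1-t)=e^{-L}$ their dependence functions differ by $\delta(1-t)$.

For known margins, compare $G^L_\delta$ with $G^{3L}_\delta$. The triangle inequality doubles the bound (A.10). At $t/(1-t)=e^{-3L}$ their dependence functions differ by at least $\delta(1-t)(1-e^{-L})$.

Applying the two-point bound and letting $L\to\infty$ yields $e/2$ and $e/4$, respectively. □

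### A.7. Proof of Proposition 3.1

Let $t\le1/2$, and let $(H,\nu)$ be a regular direction whose positive and negative parts have masses $m_\pm>0$. Applying (A.2) to $(H,\nu-\bar\nu\Pi)$ gives

$$(1+\delta\bar\nu)G_\delta-G'_\delta=\delta\nu+O(\delta^2).$$

Normalize $\{(1+\delta\bar\nu)G_\delta\}\vee G'_\delta$ to have mass one. The result is a contamination of $G'_\delta$ at level $\delta m_++O(\delta^2)$, and of $G_\delta$ at level $\delta m_-+O(\delta^2)$. The estimator has the same law under both descriptions. Adding its two risks, we find

$$\delta H(1-t,t)\le\gamma\delta\|\nu\|+O(\delta^2).$$

Apply this to regular approximations of $(H_\beta,\nu_{\beta,\log2})$ and let $\beta\to0$. By (A.9), $\gamma\ge(1-t)/\log2$. The comparison with $\Gamma(t)$ holds because $e^r/r$ decreases strictly on $[\log2,1]$. □

### A.8. Proof of Theorem 4.1

Let $\gamma_0$ be $e/4$ in case (a) and $e/2$ in case (b). For $\gamma>0$ put $b:=b_\varepsilon(\gamma)$ and

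$$\varphi(x):=(b-M_A\|x-x_0\|^{\eta_A})_+ .$$

This function is supported in the ball $B_h$ of radius $h:=(b/M_A)^{1/\eta_A}$ around $x_0$, and

$$\int\varphi f\sim\frac{\eta_A}{\eta_A+p}V_pf(x_0)\,bh^p=\gamma\varepsilon. \tag{A.11}$$

*Lower bound.* Let $\gamma<\gamma_0$. Start from $(H_{1/2},\nu_{H_{1/2}})$ in case (a), and from $(H_\beta,\nu_{\beta,1})$ with small $\beta$ in case (b). By (A.3) and (A.9), truncating and rescaling gives a regular direction with

$$\max_tH(1-t,t)=1,\qquad\|\nu\|<1/\gamma,\qquad\int g_j\,d\mu=0 .$$

Moreover $\nu_H$ is absolutely continuous, and $g_1=g_2=0$ in case (a).

Let $G_{\delta,\kappa}$ have the copula of $G_\delta$ and margins $(1+\kappa g_j)\mu$. This change of margins acts on absolutely continuous signed measures as an isometry. It tends strongly to the identity as $\kappa\to0$: this is clear for continuous densities on $[0,1]^2$, and these are dense in $L^1$. Therefore

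$$G_{\delta,\kappa}=\Pi+\delta\nu_H+\kappa(g_1+g_2)\Pi+o(\delta+|\kappa|).$$

Take $P^\pm_x:=G_{b\pm\varphi(x),\,\pm\varphi(x)}$. Both families satisfy ($\mathcal A$). In case (a) their margins are standard. In case (b) they satisfy ($\mathcal F$) for small $\varepsilon$, because

$$|\varphi(x)-\varphi(x')|\le b^{1-\eta_F/\eta_A}M_A^{\eta_F/\eta_A}\|x-x'\|^{\eta_F}.$$

The families coincide outside $B_h$, and inside it they differ by $2\varphi(x)\nu+o(b)$, uniformly in $x$. By (A.11), the two joint laws of $(X,Y)$ are at total variation distance $\|\nu\|\gamma\varepsilon+o(\varepsilon)\le\varepsilon$. Their dependence functions at $x_0$ are at distance $2b$. Hence $R^\dagger(\varepsilon)\ge b_\varepsilon(\gamma)$ for small $\varepsilon$.

*Upper bound.* Known margins can be transformed to uniform ones, which satisfy ($\mathcal F$) with $\eta_F=2$. It is therefore enough to treat unknown margins.

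Fix $\varepsilon$, and let $E_0$ be the complement of $B_0$. By (A.8), we can partition $B_0$ into cells $E_1,\dots,E_J$ on each of which $x\mapsto P_x(B)$ varies by at most $\varepsilon^2$, for every quadrant $B$ and every family in the model. Let $\mathbb P_n$ be the empirical law of the sample. Call a family in the model *compatible* if

$$(1-\varepsilon)\int_{E_j}P_x(B)f(x)\,dx\le\mathbb P_n(E_j\times B)+n^{-1/4}$$

for all $j\ge0$ and all quadrants $B$. By (A.1), the true family is compatible with probability tending to one, uniformly over the model.

Estimate $A(t|x_0)$ by the midpoint between the infimum and the supremum of its compatible values, or by $1$ if there are none. This depends only on cell memberships and orderings, so it is measurable.

Let $(P_x)$ and $(P'_x)$ be compatible. Sum the larger of their two masses over all cells and quadrants, as in Appendix A.5, choosing the corner of the quadrants separately in each cell. For large $n$ this gives

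$$\int_{B_0}\tau(P_x,P'_x)f(x)\,dx\le\varepsilon+7\varepsilon^2. \tag{A.12}$$

Let $\gamma>\gamma_0$, and suppose that $\|A(\cdot|x_0)-A'(\cdot|x_0)\|_\infty\ge2b$. Then ($\mathcal A$) gives $\|A(\cdot|x)-A'(\cdot|x)\|_\infty\ge2\varphi(x)$ on $B_h$.

In case (b), integrating Lemma 3.1(ii) over $B_h$ and using (A.11) and (A.12) yields $2\gamma\varepsilon\le e\varepsilon+o(\varepsilon)$. This is impossible for small $\varepsilon$.

In case (a), the marginal distances $d_j(x)\le\tau(P_x,P'_x)$ are Hölder of order $\eta_F$. Averaging them over the ball of radius $\varepsilon^{1/(\eta_F+p)}$ and using (A.12), we get

$$\sup_{B_h}d_j=O\big(\varepsilon^{\eta_F/(\eta_F+p)}+h^{\eta_F}\big)=o(b).$$

Thus $\int_{B_h}d_jf=o(\varepsilon)$. Lemma 3.1(i) now yields $2\gamma\varepsilon\le e\varepsilon/2+o(\varepsilon)$, which is again impossible.

For small $\varepsilon$ and large $n$, the error of the estimator is therefore at most $b$ whenever the true family is compatible. Hence $R^\dagger(\varepsilon)\le b_\varepsilon(\gamma)$. Letting $\gamma\to\gamma_0$ in both bounds completes the proof. □
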